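# Accuracy Disparity in Regression: A Counterexample and a Short Proof of a Sharp Error Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model can be much more accurate for one demographic group than for another, and it is useful to know which differences between the groups are responsible. The error decomposition theorem of Chi, Tian, Gordon and Zhao (2021) bounds this disparity by a distance between label distributions plus a difference of label-conditional mean predictions. We show that the theorem is false as stated, even for a linear, Bayes-optimal predictor, so it cannot be proved at full strength. We then prove in a few lines a corrected theorem of the same form, with a Wasserstein distance in place of the difference of means. Both of its constants are optimal. The same argument gives the original inequality, with smaller constants, for predictors calibrated within groups and for two-point output spaces.

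## 1. Introduction

Learned predictors can have very different error rates on different demographic groups (Buolamwini & Gebru, 2018). For regression with squared loss, Chi et al. (2021) explain such gaps through an *error decomposition theorem*, the second theorem of their Section 3.1. For labels $Y$ and predictions $\widehat Y=h(X)$ bounded by $M$ in absolute value, it asserts that the difference between the two group errors satisfies

$$
\Delta_{\mathrm{Err}}(h)\le 8M^2\,d_{\mathrm{TV}}(\mathcal D_0(Y),\mathcal D_1(Y))+3M\min_{a\in\{0,1\}}\mathbb E_{\mathcal D_a}\Big[\big|\mathbb E_{\mathcal D_0^y}[\widehat Y]-\mathbb E_{\mathcal D_1^y}[\widehat Y]\big|\Big]. \tag{1}
$$

Here $\mathcal D_a$ is the distribution of group $a$, and $\mathcal D_a^y$ is its conditional distribution given $Y=y$.

Inequality (1) is false. Let $Y=0$ in both groups. Let the prediction be $0$ in one group, and $\pm M$ with equal probabilities in the other. The label distributions agree and so do the conditional means, so the right side is $0$. The left side is $M^2$.

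**Our Contributions.** Since no proof of (1) exists, we do not offer a simpler one. We correct the statement and give a short proof of the correction.

- We show that (1) fails for every predictor with at least three values, on a suitable distribution, and we locate the invalid step in its proof (Proposition 3.1).
- We prove a corrected decomposition under the original hypotheses (Theorem 3.1) and show that its constants are optimal (Proposition 3.2).
- We identify a quantity that the right side of (1) does bound (Theorem 3.2), and recover (1) in two natural cases (Corollary 3.1).

The consequence of (1) that motivates the algorithms of Chi et al. remains true, with its constant halved (Corollary 3.2). Our tools are standard, and similar decompositions are known in domain adaptation. Section 4 gives the attributions.

## 2. Preliminaries

**Notation.** The input $X$, the label $Y\in\mathcal Y\subseteq\mathbb R$ and the group $A\in\{0,1\}$ have joint law $\mathcal D$, and both groups have positive probability. A predictor is a measurable map $h$ from inputs to $\mathcal Y$. We write $\mu_a$ for the law of $Y$ in group $a$. We write $P_a^y$ for a regular conditional law of $\widehat Y=h(X)$ given $Y=y$ in that group, and $m_a(y)$ for its mean. Our standing hypothesis is that of Chi et al.

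**Assumption 2.1.** Labels and predictions lie in $[-M,M]$ for some $M>0$.

Accordingly, we take every $P_a^y$ to be supported in $[-M,M]$.

**Problem Setup.** The error of group $a$ is $\mathrm{Err}_a=\mathbb E_{\mathcal D_a}[(\widehat Y-Y)^2]$, and the *error gap* is $\Delta_{\mathrm{Err}}(h)=|\mathrm{Err}_0-\mathrm{Err}_1|$. We need one elementary fact about each of two distances.

- *Total variation.* Put $\tau=d_{\mathrm{TV}}(\mu_0,\mu_1)=\sup_E|\mu_0(E)-\mu_1(E)|$. Let $p_a$ be the density of $\mu_a$ with respect to $\mu_0+\mu_1$. The *overlap* $\nu$ is the measure with density $\min(p_0,p_1)$. The supremum is attained at $E=\{p_0>p_1\}$, so **$\mu_0-\nu$ and $\mu_1-\nu$ are nonnegative measures of mass $\tau$.**

- *Wasserstein distance.* $W_1(P,Q)$ is the infimum of $\mathbb E|S-T|$ over all couplings of $S\sim P$ and $T\sim Q$. If $f$ is $L$-Lipschitz, taking expectations in $|f(S)-f(T)|\le L|S-T|$ shows that **the means of $f$ under $P$ and $Q$ differ by at most $L\,W_1(P,Q)$.**

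We compare the predictions in the two groups through

$$
\delta=\int|m_0(y)-m_1(y)|\,d\nu(y),\qquad \omega=\int W_1(P_0^y,P_1^y)\,d\nu(y).
$$

The second integrand is measurable because, on the line, $W_1$ is the $L^1$ distance between distribution functions.

Since $\nu\le\mu_0$ and $\nu\le\mu_1$, neither $\delta$ nor $\omega$ depends on the versions chosen for the conditional laws. For the same reason, $\delta$ is at most the minimum in (1), whichever versions are used there.

## 3. Main Results

We first explain the failure of (1), then give the corrected bounds, and finally turn to representation learning. All proofs are in Appendix A.

### 3.1. Bounds on the Error Gap

The example in the introduction does not depend on a special or badly trained predictor.

**Proposition 3.1.** *In each of the following cases $\mu_0=\mu_1$ and $m_0=m_1$ almost surely, but $\Delta_{\mathrm{Err}}(h)>0$.*

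1. *If $h$ takes three values $u<v<w$, there is such a distribution with $\Delta_{\mathrm{Err}}(h)=(v-u)(w-v)$.*
2. *There is such a distribution with $M=1$, equally likely groups, labels $\pm1$ and $\Delta_{\mathrm{Err}}(h)=1/2$, where $h(x)=x=\mathbb E[Y\mid X=x]$.*

Hence no choice of constants repairs (1). The proof of Chi et al. breaks where it replaces one factor of $h^2$ by $\sup h$ inside an integral against a *signed* measure. In our notation, that step concludes

$$
\Big|\iint t^2\,d(P_1^y-P_0^y)(t)\,d\mu_1(y)\Big|\le M\int|m_0-m_1|\,d\mu_1 .
$$

In the introductory example this reads $M^2\le0$.

To obtain a valid bound, we compare the groups only on the overlap of their labels. For bounded measurable functions $r_0,r_1$,

$$
\int r_0\,d\mu_0-\int r_1\,d\mu_1=\int(r_0-r_1)\,d\nu+\Big[\int r_0\,d(\mu_0-\nu)-\int r_1\,d(\mu_1-\nu)\Big]. \tag{2}
$$

Both measures in the bracket have mass $\tau$, which gives the following lemma.

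**Lemma 3.1.** *If $r_0$ and $r_1$ take values in a common interval of length $B$, then*

$$
\Big|\int r_0\,d\mu_0-\int r_1\,d\mu_1\Big|\le B\tau+\int|r_0-r_1|\,d\nu .
$$

Taking $r_a(y)$ to be the error of group $a$ at label $y$ yields the corrected decomposition.

**Theorem 3.1.** *Under Assumption 2.1, every predictor satisfies $\Delta_{\mathrm{Err}}(h)\le4M^2\tau+4M\omega$. In particular,*

$$
\Delta_{\mathrm{Err}}(h)\le 4M^2\,d_{\mathrm{TV}}(\mathcal D_0(Y),\mathcal D_1(Y))+4M\min_{a\in\{0,1\}}\mathbb E_{\mathcal D_a}\big[W_1(P_0^Y,P_1^Y)\big].
$$

**Remark.** Chi et al. interpret their second term as a discrepancy between conditional *distributions* of predictions, and Theorem 3.1 justifies that interpretation. Their argument expands the square, estimates the pieces separately, and then exchanges the groups. Ours keeps the loss whole and uses only that it is bounded and Lipschitz. Integrating over the overlap gives both terms of the minimum at once.

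The worst case can be computed exactly.

**Proposition 3.2.** *Fix $0\le\tau<1$ and $0\le\omega\le2M(1-\tau)$. Among all distributions and predictors with these values that satisfy Assumption 2.1, the largest error gap is*

$$
4M^2\tau+4M\omega-\frac{\omega^2}{1-\tau}.
$$

Taking $\omega=0<\tau$ shows that the constant $4M^2$ cannot be lowered. Taking $\tau=0$ and $\omega\to0$ shows the same for $4M$. In particular, the coefficient $3M$ in (1) is too small even after means are replaced by $W_1$.

We now return to conditional means. Let

$$
c_a=\mathbb E_{\mathcal D_a}\big[\widehat Y(\widehat Y-Y)\big],\qquad \kappa=|c_0-c_1|.
$$

Thus $c_a=0$ exactly when the residual is orthogonal to the prediction in group $a$.

**Theorem 3.2.** *Under Assumption 2.1, every predictor satisfies*

$$
\big|\Delta_{\mathrm{Err}}(h)-\kappa\big|\le\tfrac94M^2\tau+M\delta .
$$

So (1) becomes true once $\kappa$ is added to its right side. Moreover, whenever the right side of (1) vanishes, the gap is exactly $\kappa$.

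**Corollary 3.1.** *Inequality (1) holds, with smaller constants, in the following cases.*

1. *If $h$ is calibrated within groups, meaning $\mathbb E[Y\mid\widehat Y,A]=\widehat Y$, then $\Delta_{\mathrm{Err}}(h)\le\frac94M^2\tau+M\delta$.*
2. *If $|\mathcal Y|\le2$, then $\Delta_{\mathrm{Err}}(h)\le4M^2\tau+2M\delta$.*

Together with Proposition 3.1, this shows that (1) holds for all regression problems with output space $\mathcal Y\subseteq[-M,M]$ if and only if $|\mathcal Y|\le2$. The second case restricts the predictions as well as the labels. It does not cover real-valued scores for binary labels.

**Geometric Interpretation.** Let $\sigma_a(y)$ be the standard deviation of $P_a^y$. The error of group $a$ at label $y$ is $(m_a(y)-y)^2+\sigma_a(y)^2$. This is the squared distance in the plane from $(m_a(y),\sigma_a(y))$ to $(y,0)$. Inequality (1) compares only the first coordinates of the two groups' points. The examples in Proposition 3.1 differ only in the second.

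### 3.2. Consequences for Algorithm Design

The algorithms of Chi et al. seek a representation $Z=g(X)$ that is independent of the group given the label. This aligns whole conditional distributions, which is what Theorem 3.1 requires.

**Corollary 3.2.** *Suppose Assumption 2.1 holds, $\widehat Y$ is a function of $Z$, and $Z$ is independent of $A$ given $Y$. Then the error gap is at most $4M^2\tau$.*

Inequality (1) would have given $8M^2\tau$. Our counterexamples therefore do not undermine the aim of these algorithms.

## 4. Related Work

**Algorithmic Fairness.** Chi et al. (2021) proposed splitting the regression error gap between groups into a label term and a label-conditional term, and we keep their framework. We know of no earlier counterexample to (1). For binary labels, $m_0=m_1$ is the pair of balance conditions that Kleinberg et al. (2017) study together with calibration within groups. Equality of the laws $P_0^y$ and $P_1^y$ is equalized odds (Hardt et al., 2016).

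**Domain Adaptation.** Tachet des Combes et al. (2020, Theorem 3.1) prove a decomposition of this type for classification. Two later results are closest to our Theorem 3.1.

Shui et al. (2021, Theorem 2) bound the target risk for a Lipschitz loss by a label-reweighted source risk plus an averaged conditional $W_1$ distance. Our Lipschitz step is the same as theirs; see also Kirchmeyer et al. (2022).

Luo and Ren (2024, Theorem 2) prove a bound of the same shape as ours for all bounded losses, with conditional total variation in place of $W_1$. For squared loss under Assumption 2.1, their bound follows from Theorem 3.1. Indeed, $W_1\le2M\,d_{\mathrm{TV}}$ on $[-M,M]$, and passing from representations to predictions cannot increase total variation.

Theorem 3.1 is thus a sharp squared-loss version of a known kind of bound, and we claim no new technique for it.

**Couplings and Forecast Scores.** Splitting two measures into an overlap and two remainders is the classical construction behind maximal coupling (Lindvall, 1992). The variance of a forecast given the outcome, which (1) overlooks, appears in Yates's (1982) decomposition of the Brier score. The orthogonality used in Corollary 3.1 is a standard property of calibrated forecasts.

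## 5. Conclusion

Label distributions and conditional mean predictions do not control accuracy disparity in regression, so the decomposition (1) is false in general. Comparing the conditional laws in Wasserstein distance repairs it under the same hypotheses, with optimal constants and a proof of a few lines. The original inequality survives for group-calibrated predictors and for two-point output spaces.

## Appendix A. Missing Proofs

**Proof of Proposition 3.1.** *Part 1.* Choose inputs $x_u,x_v,x_w$ at which $h$ equals $u,v,w$, and let $Y=v$ in both groups. In group 0, let $X=x_v$. In group 1, let $X=x_u$ with probability $\frac{w-v}{w-u}$ and $X=x_w$ otherwise. Both groups have mean prediction $v$, while $\mathrm{Err}_0=0$ and

$$
\mathrm{Err}_1=\frac{(w-v)(v-u)^2+(v-u)(w-v)^2}{w-u}=(v-u)(w-v).
$$

*Part 2.* Let $A$ be uniform. In group 0, put $S=\frac12$. In group 1, put $S=1$ with probability $\frac23$ and $S=-\frac12$ with probability $\frac13$. Let $Y$ be uniform on $\{-1,1\}$ and independent of $(A,S)$. Set $X=SY$ and $h(x)=x$ on $[-1,1]$.

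The variable $S$ has mean $\frac12$ in each group, so $m_0(y)=m_1(y)=y/2$. Since $(\widehat Y-Y)^2=(S-1)^2$, we have $\mathrm{Err}_0=\frac14$ and $\mathrm{Err}_1=\frac13\cdot\frac94=\frac34$.

It remains to check that $h$ is Bayes-optimal. If $X=\pm1$, then $Y=X$. Also $\Pr(X=\frac12,Y=1)=\frac14$ and $\Pr(X=\frac12,Y=-1)=\frac1{12}$, so

$$
\mathbb E\big[Y\mid X=\tfrac12\big]=\frac{1/4-1/12}{1/4+1/12}=\frac12 .
$$

The case $X=-\frac12$ is symmetric. ∎

**Proof of Lemma 3.1.** Let the interval be $[b,b+B]$. Each $\mu_a-\nu$ is nonnegative with mass $\tau$, so both integrals in the bracket of (2) lie in $[b\tau,(b+B)\tau]$. They therefore differ by at most $B\tau$. The remaining term of (2) is at most $\int|r_0-r_1|\,d\nu$ in absolute value. ∎

**Proof of Theorem 3.1.** Put $r_a(y)=\int(t-y)^2\,dP_a^y(t)$, so that $\mathrm{Err}_a=\int r_a\,d\mu_a$. For $|y|\le M$, the function $t\mapsto(t-y)^2$ on $[-M,M]$ takes values in $[0,4M^2]$ and is $4M$-Lipschitz. Hence

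$$
0\le r_a(y)\le4M^2,\qquad |r_0(y)-r_1(y)|\le4M\,W_1(P_0^y,P_1^y).
$$

Lemma 3.1 gives $\Delta_{\mathrm{Err}}(h)\le4M^2\tau+4M\omega$. The second form follows because $\nu\le\mu_a$ for both values of $a$. ∎

**Proof of Proposition 3.2.** *Upper bound.* The function $\psi(x)=4Mx-x^2$ is continuous, increasing and concave on $[0,2M]$. Given $s,t,y\in[-M,M]$, let $p\ge q$ be the numbers $|s-y|$ and $|t-y|$ in decreasing order. Then $p\le2M$ and $p-q\le|s-t|\le 2M$, so

$$
\big|(s-y)^2-(t-y)^2\big|=(p-q)\big(2p-(p-q)\big)\le\psi(p-q)\le\psi(|s-t|).
$$

Average this over a coupling of $P_0^y$ and $P_1^y$, apply Jensen's inequality, and take the infimum over couplings. With $r_a$ as in the previous proof, we get $|r_0(y)-r_1(y)|\le\psi(W_1(P_0^y,P_1^y))$. Lemma 3.1 and Jensen's inequality for the probability measure $\nu/(1-\tau)$ now give

$$
\Delta_{\mathrm{Err}}(h)\le4M^2\tau+(1-\tau)\,\psi\Big(\frac{\omega}{1-\tau}\Big)=4M^2\tau+4M\omega-\frac{\omega^2}{1-\tau}.
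$$

*Attainment.* Let $\varepsilon=\omega/(1-\tau)\in[0,2M]$ and $h(x)=x$ on $[-M,M]$. In group 0, let $(X,Y)=(M,-M)$. In group 1, let $(X,Y)=(M,M)$ with probability $\tau$ and $(X,Y)=(M-\varepsilon,-M)$ otherwise.

The label laws are at distance $\tau$. Their overlap has mass $1-\tau$ at $y=-M$, where the conditional Wasserstein distance is $\varepsilon$. So this example has the prescribed values of $\tau$ and $\omega$. Its gap is

$$
4M^2-(1-\tau)(2M-\varepsilon)^2=4M^2\tau+(1-\tau)\psi(\varepsilon),
$$

which equals the upper bound. ∎

**Proof of Theorem 3.2.** Since $(\widehat Y-Y)^2=\widehat Y(\widehat Y-Y)+Y(Y-\widehat Y)$, we have

$$
\mathrm{Err}_a-c_a=\int r_a\,d\mu_a,\qquad\text{where now } r_a(y)=y\,(y-m_a(y)).
$$

For $|y|,|m|\le M$ we have $y(y-m)\le2M^2$ and $y(y-m)=(y-m/2)^2-m^2/4\ge-M^2/4$. Also $|r_0-r_1|\le M|m_0-m_1|$. Lemma 3.1 with $B=\frac94M^2$ gives

$$
\big|(\mathrm{Err}_0-\mathrm{Err}_1)-(c_0-c_1)\big|\le\tfrac94M^2\tau+M\delta .
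$$

The reverse triangle inequality completes the proof. ∎

**Proof of Corollary 3.1.** *Part 1.* Conditioning on $\widehat Y$ within each group gives $c_0=c_1=0$. Apply Theorem 3.2.

*Part 2.* If $\mathcal Y$ is a single point, both errors vanish. Otherwise let $\mathcal Y=\{u,v\}$. For $y\in\mathcal Y$, the function $t\mapsto(t-y)^2$ agrees on $\mathcal Y$ with an affine function of slope $\pm(v-u)$. The functions $r_a$ from the proof of Theorem 3.1 therefore satisfy

$$
|r_0-r_1|=|v-u|\,|m_0-m_1|\le2M|m_0-m_1|\qquad \nu\text{-almost everywhere}.
$$

Apply Lemma 3.1 with $B=4M^2$.

In both cases (1) follows, because $\delta$ is at most the minimum in (1). ∎

**Proof of Corollary 3.2.** The prediction is independent of $A$ given $Y$. Hence the conditional law of $\widehat Y$ given $Y=y$ under $\mathcal D$ is a version of both $P_0^y$ and $P_1^y$. Thus $\omega=0$, and Theorem 3.1 gives the claim. ∎
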